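# In-sample forecasting: a short proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mammen, Nielsen and Park (2018) estimate the factors of a product density, observed on a subset of the unit square, from local linear estimators of its marginals. Their main theorem asserts pointwise asymptotic normality. We give a short proof, with the same bias and variance. It applies whenever the bias in their statement is defined and the estimator, computed from marginal estimators rescaled to unit mass, exists uniquely with probability tending to one. Some proviso is needed, because the theorem as printed is false on the run-off triangle. After a boundary adjustment, the same proof gives existence, uniqueness and normality around a deterministic centring, under connectedness and non-degeneracy conditions. These hold for the triangle and the parallelogram with smooth positive factors.

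## 1. Introduction

In the continuous chain-ladder model a density $f_1(x)f_2(y)$ is sampled only on a set $\mathcal I\subset[0,1]^2$, and estimates of the two factors provide a forecast outside $\mathcal I$. Mammen et al. (2015) studied triangular sets. Lee et al. (2015) allowed general sets and a seasonal factor, working on a subset whose sections have lengths bounded away from zero. Lee et al. (2018), henceforth LMNP, kept the whole of $\mathcal I$ and used only one-dimensional smoothers. Their Theorem 5.3 states that the two estimators are asymptotically normal and independent at the rate $n^{2/5}$.

The proof in LMNP has three parts. The derivative of a population operator is inverted by an inner-product argument. A random nonlinear operator is compared with this derivative, following the proof of Theorem 3 of Lee et al. (2015). Integrals of the smoothing error are then bounded uniformly on trimmed sets, following Lemma 2 of that paper.

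The proof given here rests on one inequality. If $P$ is conditional expectation given the other coordinate, then

$$\|P^2\eta\|_\infty\le C\|\eta\|_{L^2}.$$

This makes $P^3$ compact, so the Fredholm alternative inverts the linearised equations. The inverse function theorem then exhibits the estimator as a fixed smooth function of the marginal estimators. The same inequality disposes of all integrated error terms by dominated convergence. No random operator, trimmed set or uniform rate for integrated errors is needed, and no result of the papers above is used.

The closest earlier argument is that of Carlier and Laborde (2020) for the Schrödinger system. They combine logarithmic coordinates, the Fredholm alternative and the inverse function theorem, and we borrow this scheme. Their kernels and marginals are bounded away from zero, while here the kernel is an indicator and the marginals may vanish. The inequality above bridges this difference. Compactness of conditional expectations and the negligibility of integrated noise are familiar from backfitting, see Breiman and Friedman (1985) and Mammen et al. (1999). Our uniqueness proof is a bounded variant of the classical entropy argument, see Csiszár (1975).

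The printed theorem cannot be proved literally, since its estimating equations may have no admissible solution. Section 2 shows this and supplies a repair. Section 3 states the results, ending with a corollary that recovers the printed conclusion when the objects in it are well defined. Section 4 records the limitations, and the Appendix contains the proofs.

## 2. The estimating equations

Let $\mathcal I$ be a Borel set with sections $I_2(x)=\{y:(x,y)\in\mathcal I\}$ and $I_1(y)=\{x:(x,y)\in\mathcal I\}$. Let $f_1,f_2$ be densities on $[0,1]$. The observations $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$ with density

$$p(x,y)=A^{-1}f_1(x)f_2(y)1_{\mathcal I}(x,y),\qquad A=\int_{\mathcal I}f_1f_2 .$$

The marginals are $g_1(x)=\int p(x,y)\,dy$ and $g_2(y)=\int p(x,y)\,dx$.

Throughout, $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, and $n^{1/5}h_j\to c_j\in(0,\infty)$. With $K_h(t)=K(t/h)/h$ and $a_j(t)=(1,t/h_j)^\top$, put

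$$M_j(u)=\int_0^1(a_ja_j^\top K_{h_j})(v-u)\,dv,\qquad \ell_j(u,v)=(1,0)\,M_j(u)^{-1}(a_jK_{h_j})(v-u).$$

The local linear estimators are $\hat g_1(u)=n^{-1}\sum_i\ell_1(u,X_i)$ and $\hat g_2(u)=n^{-1}\sum_i\ell_2(u,Y_i)$.

Given pilot functions $q_1,q_2$, consider

$$\hat f_1(x)\int_{I_2(x)}\hat f_2=\hat A\,q_1(x),\qquad \hat f_2(y)\int_{I_1(y)}\hat f_1=\hat A\,q_2(y),\qquad \hat A=\int_{\mathcal I}\hat f_1\hat f_2 . \tag{2.1}$$

A *solution* is a pair of probability densities with $\hat A>0$ that satisfies (2.1) for all $x,y\in[0,1]$. For densities, (2.1) with $q_j=\hat g_j$ is a rearrangement of system (4.7) of LMNP. There are two obstacles to solving it.

First, integration of (2.1) forces $\int q_j=1$, which local linear estimators need not satisfy. Dividing $\hat g_j$ by its integral removes this obstacle. It changes nothing when the original system has a solution.

Second, $q_j$ must vanish wherever $g_j$ does. Suppose that $g_1$ vanishes at an endpoint with non-zero slope, say at $0$. Then $nh_1\hat g_1(0)=\sum_iK^*(X_i/h_1)$ for a fixed bounded non-zero function $K^*$ supported on $[0,1]$. The variance of this sum is of exact order $nh_1^2\to\infty$. The standardised sum is therefore asymptotically normal, and

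$$\Pr\{\hat g_1(0)=0\}\to0. \tag{2.2}$$

For example, take uniform $f_j$ on the triangle $x+y\le1$, so that $g_j(u)=2(1-u)$. With probability tending to one, any continuous densities satisfying the printed equations have $\hat A=0$, and hence $\hat f_1(1/4)\hat f_2(1/4)=0$. Thus Theorem 5.3 of LMNP fails in this example.

We remove the second obstacle by linear interpolation. If $g_j(0)=0$, replace $\hat g_j(u)$ on $[0,h_j)$ by $\hat g_j(h_j)u/h_j$. Proceed symmetrically if $g_j(1)=0$. For positive $f_j$ these zeros are determined by the known set $\mathcal I$. Call the result $\check g_j$, and put

$$q_j=\check g_j\Big/\int_0^1\check g_j . \tag{2.3}$$

If $g_j$ has no zero, then $\check g_j=\hat g_j$.

## 3. Asymptotic theory

LMNP impose three conditions, of which we need only the following content.

- **(A1)** The $f_j$ are continuous and strictly positive on $[0,1]$.
- **(A2)** Both projections of $\mathcal I$ are $[0,1]$, and $\mathcal I$ contains a ladder. This is a finite family of segments of positive length, all parallel to one axis, whose projections on that axis cover $[0,1]$.
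- **(A3)** Only finitely many sections of $\mathcal I$ are null sets.

A ladder has area zero and so carries no observations. For instance, $([0,\frac12]\times[\frac12,1])\cup([\frac12,1]\times[0,\frac12])$ satisfies (A2) and (A3), although it consists of two unrelated blocks. We therefore work with (A1) and the conditions below. Corollary 3.4 relates them to the original statement.

- **(B1)** If $U_1,U_2$ are Borel sets and $1_{U_1}(x)=1_{U_2}(y)$ almost everywhere on $\mathcal I$, then $U_1$ has measure $0$ or $1$.
- **(B2)** $\inf_{(x,y)\in\mathcal I}\{g_1(x)+g_2(y)\}>0$.
- **(B3)** Each $g_j$ is Lipschitz on $[0,1]$ and positive on $(0,1)$. If it vanishes at an endpoint, it is twice continuously differentiable nearby and has non-zero slope there.

Condition (B1) holds if every $x\in(0,1)$ lies in the base of an open rectangle contained in $\mathcal I$, since $1_{U_1}$ is then almost everywhere constant on each such base. Condition (B2) says that the two sections through a point are never both short. For positive $f_j\in C^2[0,1]$, all three conditions hold on the triangle and on the parallelogram $\{1-ax\le y\le a-ax\}$, $a>1$.

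To identify the bias we also use:

- **(B4)** $g_j\in C^2[0,1]$ and $|g_j''|\le Cg_j$.

This implies (B3). Indeed, Gronwall's inequality for $g_j^2+(g_j')^2$ shows that $g_j$ and $g_j'$ have no common zero, and an interior zero of $g_j\ge0$ would be one.

Let $D$ be the disjoint union of $\{g_1>0\}$ and $\{g_2>0\}$, with Lebesgue measure. We regard a pair $\eta=(\eta_1,\eta_2)$ as one function on $D$. Let $\mathcal B$ be the Banach algebra of bounded Borel functions on $D$, with supremum norm $\|\cdot\|$, and let $\mathcal C$ consist of the pairs of constants. Define

$$(P\eta)_1(x)=\int\eta_2(y)\frac{p(x,y)}{g_1(x)}\,dy,\qquad (P\eta)_2(y)=\int\eta_1(x)\frac{p(x,y)}{g_2(y)}\,dx .$$

The map $(\Pi\eta)_j=\eta_j-\int\eta_jf_j$ is a projection with kernel $\mathcal C$. Write $\mathcal S$ for its range. On $\mathcal S$, the derivative used by LMNP is the operator

$$G'(0)_j(\delta)=Ag_j\Big[(\delta+P\delta)_j-\int(\delta+P\delta)_j\,g_j\Big]. \tag{3.1}$$

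**Theorem 3.1.** *Under (A1) and (B1)–(B3), the operator $T=\Pi(\mathrm{id}+P):\mathcal S\to\mathcal S$ has a bounded inverse.*

Put $L=T^{-1}\Pi$. By (3.1), for $r\in\mathcal B$ the function $\delta=Lr$ is the unique solution in $\mathcal S$ of

$$G'(0)_j(\delta)=Ag_j\Big(r_j-\int r_jg_j\Big),\qquad j=1,2. \tag{3.2}$$

The second theorem is deterministic. It describes how the solution of (2.1) depends on the relative error $r$ of the pilots.

**Theorem 3.2.** *Assume (A1) and (B1)–(B3). For $r$ in a sufficiently small ball about $0$ in $\mathcal B$, let $q_j$ be the density proportional to $g_j(1+r_j)$, taken as zero where $g_j=0$. Then (2.1) has a solution $\hat f=f\cdot(1+\Psi(r))$, which is unique on $D$. Moreover $\Psi(0)=0$, and on this ball*

$$\|\Psi(r)-\Psi(r')-L(r-r')\|\le C\|r-r'\|\,(\|r\|+\|r'\|). \tag{3.3}$$

When the $g_j$ have no zeros, the case $r'=0$ gives the quadratic approximation in Theorem 5.2 of LMNP.

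For the limit law, define as in that paper

$$\tilde g_j^B(u)=\tfrac12c_j^2g_j''(u)\int t^2K(t)\,dt,\qquad \sigma_j^2(u)=\frac{\int K^2}{c_jg_j(u)} .$$

**Theorem 3.3.** *Assume (A1) and (B1)–(B3). With probability tending to one, (2.1) with the pilots (2.3) has a solution $\hat f$, unique on $D$. Let $\beta_n=n^{2/5}\Psi(E\check g/g-1)$, which is deterministic. For fixed $x,y\in(0,1)$,*

$$\Big(n^{2/5}\frac{\hat f_1(x)-f_1(x)}{f_1(x)}-\beta_{n,1}(x),\ \ n^{2/5}\frac{\hat f_2(y)-f_2(y)}{f_2(y)}-\beta_{n,2}(y)\Big)\ \xrightarrow{d}\ N\big(0,\operatorname{diag}(\sigma_1^2(x),\sigma_2^2(y))\big).$$

*If (B4) holds, then $\beta_n$ may be replaced by $\beta=L(\tilde g^B/g)$.*

The last result returns to the original formulation.

**Corollary 3.4.** *Assume (A1)–(A3). Suppose that the bias in Theorem 5.3 of LMNP is defined, that is, $g_j\in C^2[0,1]$ and $G'(0)(\beta)=A\tilde g^B$ has a solution $\beta\in\mathcal S$. Suppose also that at least one of the following holds.*

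*(a) With probability tending to one, (2.1) with $q_j=\hat g_j$, or with $q_j=\hat g_j/\int\hat g_j$, has exactly one solution up to null sets.*

*(b) The range of $G'(0)$ contains all pairs of continuous functions with zero integrals, as asserted in Theorem 5.1 of LMNP.*

*(c) The set $\mathcal I$ is closed and convex.*

*Then (B1)–(B4) hold. For $x,y\in(0,1)$, the variables $n^{2/5}(\hat f_1(x)-f_1(x))/f_1(x)$ and $n^{2/5}(\hat f_2(y)-f_2(y))/f_2(y)$ converge jointly to independent $N(\beta_1(x),\sigma_1^2(x))$ and $N(\beta_2(y),\sigma_2^2(y))$ variables. In cases (a) and (b) no interpolation takes place, and any solution of the original system equals $\hat f$.*

## 4. Concluding remarks

By case (a) of the corollary, our conditions exclude no situation in which the original bias is defined and the original estimator exists uniquely, among densities, with probability tending to one.

Theorem 3.3 also covers situations where the printed bias is undefined. On the parallelogram with smooth factors, $g_1$ has kinks. In the simulation design of LMNP, $Ag_1(1-t)=(\frac12+t)(5t-t^3)/4$, so $g_1(1)=0\ne g_1''(1)$ and (3.1) admits no bounded $\beta$. In such cases we prove normality around $\beta_n$ but do not claim that $\beta_n$ converges. We prove no limit theorem when (B1) or (B2) fails.

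We have used bounded functions because $P$ need not preserve continuity for a general set $\mathcal I$. For the triangle and the parallelogram it does preserve the pairs that extend continuously to $[0,1]$. Sections A.1 and A.2 then apply unchanged to this closed subalgebra, so $\hat f$ is continuous.

## Appendix

Below, $c$ and $C$ are positive constants and $\|\cdot\|_2$ is the norm of $L^2(D)$. We put $V=g^{-1/2}$, which is integrable by (B3). Applying (B1) to level sets gives

$$\varphi(x)=\psi(y)\ \text{ a.e. on }\mathcal I\quad\Longrightarrow\quad\varphi\text{ and }\psi\text{ are a.e. constant}. \tag{A.1}$$

### A.1. Proof of Theorem 3.1

For each $z\in D$, the value $P\eta(z)$ is the integral of $\eta$ against a probability measure $P(z,\cdot)$ with density at most $C/g(z)$. We claim that

$$PV\le C,\qquad \|P^2\eta\|\le C\|\eta\|_2 . \tag{A.2}$$

Let $2c$ be the infimum in (B2). If $g(z)\ge c$, then $PV(z)\le Cc^{-1}\int V$. Otherwise $V\le c^{-1/2}$ on the section that carries $P(z,\cdot)$. This proves the first bound. Next, $|P\eta|\le\{P(\eta^2)\}^{1/2}\le C\|\eta\|_2V$, and applying $P$ gives the second.

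It follows that $P^3$ is compact on $\mathcal B$. Indeed, a bounded sequence has a subsequence $\eta_k$ that converges weakly in $L^2$. Then $P\eta_k$ converges pointwise and boundedly, hence in $L^2$. By (A.2), $P^3\eta_k$ converges uniformly.

Suppose now that $\eta+P^3\eta\in\mathcal C$. We show that $\eta\in\mathcal C$. Since $P\mathcal C\subset\mathcal C$, we may subtract constants so that $E\eta_1(X)=E\eta_2(Y)=0$. Taking means then gives $\eta=-P^3\eta$. As $P$ is a contraction in $L^2(g)$, the functions $P\eta$ and $\eta$ have the same norm in that space. This says that

$$E\operatorname{Var}(\eta_1(X)\mid Y)+E\operatorname{Var}(\eta_2(Y)\mid X)=0.$$

By (A.1), $\eta=0$ almost everywhere. Hence $\eta=-P^3\eta=0$ everywhere.

Thus $\mathrm{id}+\Pi P^3$ is injective on $\mathcal S$. By the Fredholm alternative, an injective operator of the form identity plus compact on a Banach space has a bounded inverse. Since $\Pi P\Pi=\Pi P$, we have on $\mathcal S$

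$$\mathrm{id}+\Pi P^3=T\,(\mathrm{id}-\Pi P+\Pi P^2),$$

with commuting factors. So $T$ has a bounded inverse. ∎

### A.2. Proof of Theorem 3.2

For $w\in\mathcal S$, try $\hat f_j=f_je^{w_j}/\int f_je^{w_j}$. The marginals of $\hat f_1\hat f_21_{\mathcal I}/\hat A$ are densities proportional to the components of $g\,e^wP(e^w)$. So (2.1) is equivalent to

$$\Phi(w):=\Pi\big(w+\log P(e^w)\big)=\Pi\log(1+r).$$

The map $\Phi:\mathcal S\to\mathcal S$ is smooth near $0$, being built from bounded linear maps and convergent power series in $\mathcal B$. It has $\Phi(0)=0$ and $\Phi'(0)=T$. By Theorem 3.1 and the inverse function theorem, the equation has a smooth local solution $w(r)$ with $w(0)=0$ and $w'(0)=L$.

Hence $\Psi(r)_j=e^{w_j(r)}/\int f_je^{w_j(r)}-1$ is smooth near $0$, with $\Psi(0)=0$ and $\Psi'(0)=\Pi L=L$. On a small ball, $\|\Psi'(r)-L\|\le C\|r\|$. The mean value inequality gives (3.3).

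For uniqueness, take two solutions. By (2.1), both are positive on $D$. Their normalised products $\hat p,\tilde p$ on $\mathcal I$ have equal marginals, and $\hat p/\tilde p=\varphi(x)/\psi(y)$ for positive functions $\varphi,\psi$. Therefore

$$\int_{\mathcal I}(\hat p-\tilde p)\{\arctan\varphi(x)-\arctan\psi(y)\}\,dx\,dy=0 .$$

The integrand is positive unless $\varphi(x)=\psi(y)$. By (A.1) the two solutions are proportional, and so equal, almost everywhere. By (2.1) they agree at every point of $D$. ∎

### A.3. Proof of Theorem 3.3

One lemma handles both the noise and the bias.

**Lemma A.1.** *Let $W_n$ be jointly measurable random functions in $\mathcal B$ with $EW_n(z)^2\le CV(z)^2$. Suppose that $EW_n(z)W_n(z')\to0$ for almost all $(z,z')$. Then $LW_n(z)-W_n(z)\to0$ in mean square for every $z\in D$.*

*Proof.* Multiplying $L(\mathrm{id}+P)=\Pi$ on the right by $\mathrm{id}-P+P^2$ gives

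$$L=\Pi(\mathrm{id}-P+P^2)-LP^3 .$$

If $\mu$ is an absolutely continuous measure with $\int V\,d\mu<\infty$, dominated convergence yields

$$E\Big(\int W_n\,d\mu\Big)^2=\iint EW_n(z)W_n(z')\,\mu(dz)\,\mu(dz')\to0 .$$

The left side is at most $C(\int V\,d\mu)^2$. Let $\nu$ be the measure $f_j(u)\,du$ on the component containing $z$. By (A.2) we may take for $\mu$ each of $P(z,\cdot)$, $P^2(z,\cdot)$, $\nu$, $\nu P$ and $\nu P^2$. These account for all terms of $\Pi(\mathrm{id}-P+P^2)W_n(z)-W_n(z)$.

In particular, $E\{PW_n(z)\}^2$ is bounded in $n$ and $z$ and tends to zero. So $E\|PW_n\|_2^2\to0$. Finally, $\|LP^3W_n\|\le C\|PW_n\|_2$ by (A.2). ∎

*The pilots.* Put $r=\check g/g-1$ and $\xi=r-Er$. The usual kernel calculations give

$$\|Er\|=O(n^{-1/5}),\qquad n^{4/5}E\xi(z)^2\le CV(z)^2,\qquad \|\xi\|=O_p(n^{-3/10}\sqrt{\log n}). \tag{A.3}$$

We include them because $g$ may vanish, and we drop the index $j$. The matrices $M(u)$ are uniformly positive definite. Hence $|\ell(u,v)|\le Ch^{-1}1\{|u-v|\le h\}$, and $\ell$ is $Ch^{-2}$-Lipschitz in $u$. The weights reproduce linear functions and equal $K_h(v-u)$ for $u\in[h,1-h]$.

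Let $u$ lie outside the interpolation strips. By (B3), $g(u)\ge ch$, and so $g(v)\le Cg(u)$ for $|v-u|\le h$. The bias of $\hat g(u)$ is $O(h)$ everywhere and $O(h^2)$ near a zero of $g$. Thus $Er(u)=O(h)$ uniformly.

Also, $\xi(u)$ is an average of $n$ independent centred variables whose absolute values and variances are at most $C/(hg(u))\le Ch^{-2}$. This gives the second bound. The third follows from Bernstein's inequality on a grid of mesh $1/n$, because $\xi$ is $Ch^{-3}$-Lipschitz outside the strips.

On a strip, say $0<u<h$, we have $g(u)\le Cg(h)$ and

$$1+r(u)=\{1+r(h)\}\,\kappa(u),\qquad \kappa(u)=\frac{u\,g(h)}{h\,g(u)}=1+O(h). \tag{A.4}$$

So all three bounds extend to the strips, and (A.3) holds.

*The noise.* By (A.3), Theorem 3.2 applies with probability tending to one. Put $W_n=n^{2/5}\xi$. Inequality (3.3) with $r'=Er$ gives, uniformly on $D$,

$$n^{2/5}(\hat f-f)/f-\beta_n=LW_n+O_p(n^{-1/10}\sqrt{\log n}).$$

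For distinct $z,z'\in D$ with coordinates in $(0,1)$, we have $EW_n(z)W_n(z')=O(n^{-1/5})$. Indeed, within one component the two kernel windows are eventually disjoint. Across components, $EK_{h_1}(X-x)K_{h_2}(Y-y)\le\sup p$. Lemma A.1 therefore gives $LW_n(z)=W_n(z)+o_p(1)$.

The vector $(W_{n,1}(x),W_{n,2}(y))$ is a sum of independent centred vectors bounded by $Cn^{-2/5}$. Its two variances tend to $\sigma_1^2(x)$ and $\sigma_2^2(y)$, and its covariance tends to zero. The Lindeberg theorem gives the stated limit.

*The bias.* Assume (B4). Outside the strips,

$$|E\hat g(u)-g(u)|\le Ch^2\sup_{|v-u|\le h}|g''(v)|\le Ch^2g(u).$$

If $g(0)=0$, then $g(u)=g'(0)u+O(u^3)$, so $\kappa=1+O(h^2)$ in (A.4). Hence $\|Er\|=O(n^{-2/5})$, and (3.3) gives $\beta_n=L(n^{2/5}Er)+O(n^{-2/5})$.

By Taylor's formula, the uniformly bounded functions $n^{2/5}Er-\tilde g^B/g$ tend to zero at every point of $(0,1)$. Lemma A.1, applied to these non-random functions, gives $\beta_n\to L(\tilde g^B/g)$ at every such point. ∎

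### A.4. Proof of Corollary 3.4

By (3.1), every $\phi$ in the range of $G'(0)$ satisfies $|\phi_j|\le Cg_j$ on $D$ and $\int\phi_j=0$. Apply this to $A\tilde g^B$. By (A3) and continuity we obtain (B4), and hence (B3). Once (B1) and (B2) are verified, (3.2) identifies $\beta$ with $L(\tilde g^B/g)$, and Theorem 3.3 applies.

(a) By (2.2), solvability excludes zeros of $g_j$ at the endpoints. So $\inf g_j>0$, which gives (B2) and $\check g_j=\hat g_j$. By (A.3), whose proof does not use (B1), the pilots are positive with probability tending to one. The solution is then positive too.

Suppose that $U_1,U_2$ violate (B1). Multiply $\hat f_1$ by $2$ on $U_1$ and $\hat f_2$ by $1/2$ on $U_2$, and renormalise. The normalised product on $\mathcal I$ is unchanged almost everywhere. After redefinition on a null set by means of (2.1), this is a second solution, contrary to assumption.

(b) At any given point some continuous function with zero integral is non-zero. The bound $|\phi_j|\le Cg_j$ therefore excludes zeros of $g_j$, which gives (B2) and $\check g_j=\hat g_j$.

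The components of $\phi=G'(0)(\delta)$ are the marginals of

$$Ap(x,y)\{\delta_1(x)+\delta_2(y)-E\delta_1(X)-E\delta_2(Y)\}.$$

If $1_{U_1}(x)=1_{U_2}(y)$ almost everywhere on $\mathcal I$, it follows that $\int_{U_1}\phi_1=\int_{U_2}\phi_2$. Taking $\phi_2=0$ shows that $1_{U_1}$ is orthogonal to all continuous functions with zero integral. So it is almost everywhere constant, and (B1) holds.

(c) By (A2), (A3) and convexity, the interior of $\mathcal I$ projects onto $(0,1)$, which gives (B1). The section lengths are concave on $[0,1]$, hence lower semicontinuous, so their sum attains its minimum on $\mathcal I$.

If this sum vanished at $(x,y)$, both sections through that point would be singletons. The ladder meets one of these sections, so $(x,y)$ would lie on one of its segments. The other section would then have positive length, a contradiction. Together with (A1), this proves (B2). ∎
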